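# Quenched random matrix QCD at finite density from an energy inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of Stephanov's solution of the Gaussian chiral random matrix model at any fixed chemical potential $\mu>0$. One Gaussian integral bounds the Dirac determinant from above, and another bounds its derivative at the eigenvalues from below. Positivity of the electrostatic energy then determines the spectrum. The eigenvalue density converges weakly and the resolvent converges locally in $L^1$, almost surely and on average. The free energy per flavor with $n$ quarks and $n$ conjugate quarks tends to the quenched one locally in $L^1$, uniformly for bounded $n>0$. Without conjugate quarks this fails for every positive integer $n$.

## I. Introduction

A baryon chemical potential $\mu$ spreads the eigenvalues of the Dirac operator over the complex plane. In quenched simulations this appears to destroy the chiral condensate of massless quarks at arbitrarily small $\mu$. Stephanov [1] explained the effect in a random matrix model. He found its resolvent and eigenvalue density, and identified the quenched theory as the $n\to0$ limit of a theory with $n$ pairs of mutually conjugate quarks. His calculation assumes a replica symmetric saddle point and a continuation in $n$. The diagrammatic and hermitization treatments [2,3] assume instead that the limit of large matrices can be taken before a regulator is removed.

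The obstacle to a proof is that the determinant of a non-hermitian matrix may be much smaller than its regularized version. The shortest rigorous route we know combines two general theories. Hall and Ho [4] computed the candidate limit, a Brown measure, by free stochastic calculus and a Hamilton–Jacobi analysis. Collins, Kitagawa, Miyagawa, Yuan and Zhong [5] proved convergence to the Brown measure for all polynomials in Gaussian matrices, which covers the squared Dirac eigenvalues. Their argument uses asymptotic freeness, linearization and a least singular value estimate for an auxiliary ensemble. Han and Song [6] avoid singular values by using moments and concentration of the determinant, but for independent entries or nondegenerately correlated pairs, which excludes the present model.

Our approach comes from the study of polynomials with integer coefficients. There a small norm and a lower bound on the discriminant force the zeros to equidistribute, by an energy argument (see, e.g., [7]). We obtain the bound on the discriminant from the Kac–Rice identity for eigenvectors, developed by Fyodorov [8], who traces it to Sommers and Iida. The hard factor to average in that identity is the Jacobian. We move it to the other side, where it becomes the quantity we need. What remains resembles the bosonic factor in the Splittorff–Verbaarschot factorization of the density [9].

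This Letter proves the solution of [1] along these lines for each fixed $\mu>0$, with a rate of convergence. The precise statement is in Sec. V. We need no hermitization, no free probability and no estimate of singular values of the Dirac matrix. No result of the papers above is assumed.

## II. The resolvent and the field energy

Let $D$ be a $2N\times2N$ matrix, $N\ge3$, with distinct eigenvalues $z_j$. Put $z=x+iy$ and $\chi(z)=\det(z-D)$. The potential, the resolvent and the density are

$$
U_N=\frac{\ln|\chi|}{2N},\qquad G_N=(\partial_x-i\partial_y)U_N=\frac{\operatorname{Tr}(z-D)^{-1}}{2N},\qquad \rho_N=\frac1\pi\frac{\partial G_N}{\partial z^*}=\frac1{2N}\sum_j\delta_{z_j}. \tag{1}
$$

We compare them with a trial probability density $\rho$, bounded and of compact support. Its potential is $U=\ln|\cdot|*\rho$. Its field $G=(\partial_x-i\partial_y)U$ is bounded, so $U$ is Lipschitz. The comparison involves only two numbers:

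$$
Z_+=\int|\chi|^2e^{-4NU}\rho\,d^2z,\qquad Z_-=\frac1{2N}\sum_j\frac{e^{4NU(z_j)}}{|\chi'(z_j)|^2}. \tag{2}
$$

Throughout, $C$ denotes constants independent of $N$ and $D$.

Spread each charge $z_j$ uniformly over a circle of radius $1/N$ around it. The new distribution $\tilde\rho_N$ has the potential

$$
\tilde U_N=\frac1{2N}\sum_j\ln\max(|z-z_j|,1/N),
$$

and its field obeys $\int|\tilde G_N-G_N|\,d^2z\le2\pi/N$. The difference $\tilde U_N-U$ is Lipschitz, and near infinity it is harmonic and $O(1/|z|)$. Integration by parts gives

$$
\mathcal E\equiv\frac1{2\pi}\int|\tilde G_N-G|^2d^2z=\int(\tilde U_N-U)\rho\,d^2z+\int(U-\tilde U_N)\,d\tilde\rho_N .
$$

In the first term, replacing $\tilde U_N$ by $U_N$ costs at most $C/N^2$. By Jensen's inequality the rest is at most $(\ln Z_+)/4N$.

In the second term, consider the circle around $z_j$. The mean of $U$ on it is at most $U(z_j)+C/N$. Since $\tilde U_N$ is subharmonic, its mean is at least

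$$
\tilde U_N(z_j)\ge\frac1{2N}\ln\frac{|\chi'(z_j)|}{N}.
$$

We average over $j$ and apply Jensen's inequality again. The two terms add up to

$$
0\le\mathcal E\le\frac{\ln Z_++\ln Z_-}{4N}+C\,\frac{\ln N}{N}. \tag{3}
$$

It therefore suffices to find a $\rho$ for which both $Z_\pm$ grow at most like powers of $N$.

## III. The matrix model and replicas

The model is

$$
D=\begin{pmatrix}0&\mu+iX\\ \mu+iX^\dagger&0\end{pmatrix}, \tag{4}
$$

where $\mu>0$ is fixed. The complex $N\times N$ matrix $X$ has the weight $e^{-N\|X\|^2}$, with $\|X\|^2=\operatorname{Tr}XX^\dagger$, and brackets denote the average. The spectrum is symmetric under $z\to-z$. It is almost surely simple, because the discriminant is a polynomial in $X,X^\dagger$ that is nonzero at $X=\operatorname{diag}(1,\dots,N)$.

In the strip $|x|<\mu$ we use the notation

$$
w=\mu^2-x^2,\qquad a_\pm=1\pm\frac x\mu,\qquad \gamma=\sqrt{a_+a_-},\qquad Q=\frac w2+\frac{y^2}4-\frac12-\frac14\ln\frac w{\mu^2}. \tag{5}
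$$

We also write $\ell(t)=t-1-\ln t\ge0$.

Take $n$ quarks and $m$ conjugate quarks, and put $k=n+m$. Let $T$ be diagonal with $n$ entries $+1$ and $m$ entries $-1$. The Hubbard–Stratonovich formula used in [1] can be written as

$$
\langle\chi^n\chi^{*m}\rangle=\Big(\frac N\pi\Big)^{k^2}\!\int dY\,e^{-N\|Y\|^2}\,{\det}^N\!\begin{pmatrix}xT+iy+Y&\mu T\\ \mu T&xT+iy+Y^\dagger\end{pmatrix}, \tag{6}
$$

with $Y$ a complex $k\times k$ matrix. To derive it, note that $\chi=\det(z+D)$ and $\chi^*=\det(-z^*-D^\dagger)$. These two matrices differ only in the signs of $x$ and $\mu$. Write each determinant as a Grassmann integral, with flavor index $f$. Averaging over $X$ leaves in the exponent the quartic term

$$
-\frac1N\sum_{j,l,f,f'}\bar\psi^L_{jf}\psi^R_{lf}\,\bar\psi^R_{lf'}\psi^L_{jf'}=\frac1N\sum_{f,f'}(\bar\psi^L_f\cdot\psi^L_{f'})(\bar\psi^R_{f'}\cdot\psi^R_f).
$$

The same term results from averaging $\exp(\bar\psi^LY\psi^L+\bar\psi^RY^\dagger\psi^R)$ over $Y$. At fixed $Y$ the Grassmann integral splits into $N$ equal determinants, which proves (6).

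We only need an upper bound on (6). Write $Y=H+iK$ with $H,K$ hermitian, and make three changes:

1. Shift $H\to H-iy/2$. This is allowed because the integrand is a polynomial times a Gaussian. The modulus of the weight gains a factor $e^{Nky^2/4}$.
2. Conjugate the block matrix by $2^{-1/2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$.
3. Multiply it on both sides by $\operatorname{diag}(a_-^{1/4},a_+^{1/4})$, which multiplies its determinant by $\gamma^k$.

The matrix becomes

$$
M=\begin{pmatrix}\sqrt{a_-}\,[(x+\mu)T+H+iy/2]&i\sqrt\gamma\,K\\ i\sqrt\gamma\,K&\sqrt{a_+}\,[(x-\mu)T+H+iy/2]\end{pmatrix}.
$$

Since $\sum_\pm a_\pm=2$, $\sum_\pm a_\pm(x\mp\mu)=0$ and $\sum_\pm a_\pm(x\mp\mu)^2=2w$, we have

$$
\tfrac12\|M\|^2=\|H\|^2+\gamma\|K\|^2+k(w+y^2/4).
$$

If $\sigma_j^2$ are the $2k$ eigenvalues of $MM^\dagger$, with $\sigma_j\ge0$, then $\ln|\det M|=\frac12\|M\|^2-k-\frac12\sum_j\ell(\sigma_j^2)$. Hence the shifted integrand has modulus exactly $e^{2kNQ-N\Gamma}$, where

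$$
\Gamma=(1-\gamma)\|K\|^2+\tfrac12\sum_j\ell(\sigma_j^2)\ge0 .
$$

The function $e^{-\Gamma}$ is a Gaussian times the modulus of a polynomial, so its integral is finite and continuous in $z$. Thus, uniformly on compact subsets of the strip,

$$
|\langle\chi^n\chi^{*m}\rangle|\le C_kN^{k^2}\exp\{2kNQ-(N-1)\inf\Gamma\}. \tag{7}
$$

To find the density we shall use only $\Gamma\ge0$.

The size of $\inf\Gamma$ shows why conjugate quarks matter. Define

$$
\Delta=\frac{\mu^2}w-\mu^2-\frac{x^2}{4w^2}-\frac{y^2}4 .
$$

For real $p$, the difference and the sum of the two equations $|p+iy/2\mp\mu|^2=1/a_\pm$ give

$$
a_\pm|p+iy/2\mp\mu|^2=1\ \text{ for both signs}\quad\Longleftrightarrow\quad p=\frac x{2w}\ \text{ and }\ \Delta=0. \tag{8}
$$

Suppose $m=0$, $\Delta>0$ and $x\ne0$, so that $T=1$ and $\gamma<1$. The distance $d(M)$ from $M$ to the unitary group satisfies $d(M)^2=\sum(\sigma_j-1)^2\le\sum\ell(\sigma_j^2)$. Let $M_0$ be $M$ with $K=0$. Its $\sigma_j$ are $\sqrt{a_\pm}\,|p+iy/2\mp\mu|$, where $p$ runs over the $n$ eigenvalues of $x+H$. By (8), and since these expressions diverge as $|p|\to\infty$, we have $d(M_0)^2\ge nd_0$ with $d_0>0$ depending only on $z$ and $\mu$. Therefore

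$$
nd_0\le2d(M)^2+4\|K\|^2\le\frac{4\Gamma}{1-\gamma}. \tag{9}
$$

For $n=m=1$ there is no such gap when $\Delta\ge0$. The matrix $M$ is unitary, and $\Gamma=0$, at

$$
K=0,\qquad H=\Big(\frac x{2w}-x\Big)T+\begin{pmatrix}0&c\\c^*&0\end{pmatrix},\qquad |c|^2=\Delta .
$$

This $c$ is the mixed condensate found in [1].

## IV. Eigenvectors and the lower bound

We turn to $Z_-$. Let $\phi_j$ be the eigenvectors of $D$. For continuous $F$ with compact support away from $\phi=0$, the Kac–Rice identity [8] reads

$$
\int d^2z\,d\phi\;F(z,\phi)\,\delta\big((z-D)\phi\big)=\sum_j\frac1{|\chi'(z_j)|^2}\int\frac{d^2c}{|c|^2}\,F(z_j,c\phi_j). \tag{10}
$$

Here $\delta$ is the limit of normalized indicators of small balls in $\mathbb C^{2N}$.

To prove (10), expand $\phi=\sum_lc_l\phi_l$. The determinant of this change of basis cancels between $d\phi$ and $\delta$, and the components of $(z-D)\phi$ become $(z-z_l)c_l$. They all vanish only if, for some $j$, $z=z_j$ and $c_l=0$ for $l\ne j$. There their real Jacobian with respect to $z$ and these $c_l$ is $|c_j|^2|\chi'(z_j)|^2\ne0$. So the limit exists, obeys the usual rules for changes of variables, and equals the right side.

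A simple spectrum symmetric under $z\to-z$ does not contain $0$. By (4), both chiral halves of each $\phi_j$ are then nonzero. Write $\phi=\lambda(u,rv)$, with unit vectors $u,v\in\mathbb C^N$ and $\lambda,r>0$. Then $(z-D)\phi=(\lambda r\xi_1,\lambda\xi_2)$, where

$$
\xi_1=zu/r-\mu v-iXv,\qquad \xi_2=rzv-\mu u-iX^\dagger u .
$$

The factor $\lambda^{4N}r^{2N}$ in the polar form of $d\phi$ cancels against the delta function. Choosing $F$ to be $f(z,r)\ge0$ times a function of $\lambda$, we obtain

$$
\sum_j\frac{f(z_j,r_j)}{|\chi'(z_j)|^2}=\frac{S^2}{2\pi}\int d^2z\,\frac{dr}r\,du\,dv\;f(z,r)\,\delta(\xi),\qquad S=\frac{2\pi^N}{(N-1)!}. \tag{11}
$$

Here $r_j$ is the value of $r$ for $\phi_j$, and $du,dv$ are uniform probability measures on the sphere.

To average (11) we need the probability density of $\xi$ at zero, with $X,u,v$ all random. The overlap $\kappa=u^\dagger v$ has the density $\frac{N-1}\pi(1-|\kappa|^2)^{N-2}$ on the unit disc. Given $u$ and $v$, consider $\zeta=u^\dagger Xv$, the part of $\xi_1$ orthogonal to $u$, and the part of $\xi_2$ orthogonal to $v$. In bases starting with $u$ and $v$ they involve different entries of $X$. They are therefore independent Gaussians, with variance $1/N$ per complex component. The first is centered. The other two have means of squared length $\mu^2(1-|\kappa|^2)$, which we rotate onto a fixed axis without changing $|\xi|$.

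The remaining two components of $\xi$ are

$$
u^\dagger\xi_1=z/r-\mu\kappa-i\zeta,\qquad (v^\dagger\xi_2)^*=rz^*-\mu\kappa+i\zeta .
$$

They are affine in $(\kappa,\zeta)$, with real Jacobian $4\mu^2$. They vanish at a single point, where

$$
\mu^2|\kappa|^2=x^2+t,\qquad|\zeta|^2=y^2+t,\qquad t\equiv|z|^2\sinh^2(\ln r).
$$

In these coordinates $\xi$ thus has a continuous density, bounded uniformly in $z$ and $r$. Its value $W$ at zero vanishes unless $|x|<\mu$ and $t<w$, and then

$$
W=\frac{N-1}{4\pi\mu^2}\Big(\frac N\pi\Big)^{2N-1}\Big(\frac{w-t}{\mu^2}\Big)^{N-2}e^{-N(2w-t+y^2)} .
$$

With $N^N/N!\le e^N$ this gives

$$
\frac{S^2}{2\pi}W\le CN^2e^{-4(N-2)Q_t-2y^2},\qquad Q_t\equiv Q-\frac t4-\frac14\ln\Big(1-\frac tw\Big). \tag{12}
$$

The function $Q$ of (7) has reappeared, with the opposite sign.

By Fatou's lemma and bounded convergence, the average of (11) is at most the same integral with $\delta(\xi)$ replaced by $W$. Suppose that the trial potential satisfies

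$$
U\le Q_t\qquad\text{for }|x|<\mu,\quad0\le t<w. \tag{13}
$$

Let $f$ increase to $e^{4NU(z)}$. Since $t<w$ forces $|\ln r|<\mu/|z|$, and $U$ grows logarithmically,

$$
\langle Z_-\rangle\le CN\int_{|x|<\mu}e^{8U-2y^2}\,\frac{d^2z}{|z|}\le CN. \tag{14}
$$

## V. The solution of the model

What is left is a problem in electrostatics. We need a density whose potential equals $Q$ on its support and obeys (13).

Let $B=\{|x|<\mu,\ \Delta\ge0\}$. This set is compact. Since $\Delta$ decreases with $|y|$, its complement is connected and its boundary is the curve $\Delta=0$:

$$
y^2=\frac{4\mu^4(1-\mu^2)-(1+4\mu^2-8\mu^4)x^2-4\mu^2x^4}{(\mu^2-x^2)^2}. \tag{15}
$$

On $B$ we set $U=Q$, so that

$$
G=\frac x{2(\mu^2-x^2)}-x-\frac{iy}2,\qquad \rho=\frac1{4\pi}\left(\frac{x^2+\mu^2}{(\mu^2-x^2)^2}-1\right). \tag{16}
$$

Here $\rho\ge0$, because $\Delta\ge0$ implies $w\le1$ and hence $w^2\le w\le\mu^2$. Outside $B$ we set $\rho=0$.

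To continue $U$ outside $B$ we use a change of variable familiar from [2,4,10]:

$$
z=\omega-\frac{\omega}{\omega^2-\mu^2},\qquad\omega=p+iq .
$$

Put $\alpha_\pm=|\omega\mp\mu|^{-2}$ and $s=(\alpha_++\alpha_-)/2$, and restrict $\omega$ to the closed set $s\le1$. In components,

$$
x=p(1-s)+\tfrac\mu2(\alpha_+-\alpha_-),\qquad y=q(1+s). \tag{17}
$$

The difference quotient of this map between $\omega_1$ and $\omega_2$ has the real part

$$
1-\frac{s_1+s_2}2+\frac14\sum_\pm\Big|\frac1{\omega_1\mp\mu}+\frac1{\omega_2^*\mp\mu}\Big|^2 .
$$

This is positive, as $\omega_1+\omega_2^*$ cannot equal both $2\mu$ and $-2\mu$. So the map is injective and has nonzero derivative. Since $|z-\omega|\le1$, it is a homeomorphism onto a closed set.

If $s=1$, then (17) gives $\alpha_\pm=a_\pm$ and $y=2q$, so $z\in\partial B$ by (8). Conversely, each $z\in\partial B$ arises in this way from $\omega=x/2w+iy/2$. The part of the image outside $B$ is therefore nonempty, open and closed in $\mathbb C\setminus B$, so it is all of $\mathbb C\setminus B$. The inverse $\omega(z)$ is holomorphic there, has bounded derivative, and is continuous up to $\partial B$.

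Outside $B$ we define $U=\frac12\ln|\omega^2-\mu^2|-\frac12\operatorname{Re}(\omega-z)^2$. Differentiation gives $G=\omega-z$. Thus $G$ is the holomorphic solution of

$$
z+G=G\,[(z+G)^2-\mu^2],\qquad G\sim1/z\quad(z\to\infty). \tag{18}
$$

Using $\sum_\pm a_\pm/\alpha_\pm=2|\omega|^2+2\mu^2-4px$, we find that in the strip this outer $U$ satisfies

$$
4(Q-U)=\ell(a_+/\alpha_+)+\ell(a_-/\alpha_-)-(y-2q)^2. \tag{19}
$$

On $\partial B$ all three terms vanish, and $\omega-z$ agrees with (16). So $U$ and $G$ are continuous across the algebraic curve (15), with bounded derivatives on both sides. The curve carries no charge, and $\nabla^2U=2\pi\rho$ in the whole plane. By Gauss's law and (18) the total charge is $1$. As $U-\ln|z|\to0$ at infinity, Liouville's theorem gives $U=\ln|\cdot|*\rho$.

Next we check (13), starting with $t=0$. Outside $B$,

$$
\partial_y(Q-U)=q-y/2=q(1-s)/2,
$$

which has the sign of $y$. So $Q-U$ decreases as we move vertically toward the real axis, until we meet either $B$ or the axis. At that point $y=2q$, and (19) is nonnegative. Hence $U\le Q$ in the whole strip.

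Where $w\le1$, the function $Q_t$ increases with $t$, and (13) follows. If $\mu>1$ there remains the narrower strip $w>1$. There the minimum of $Q_t$ is at $t=w-1$ and equals $\frac14(\mu^2-1+\ln\mu^2-\operatorname{Re}z^2)$. This function is harmonic. It equals $Q\ge U$ on the edges $w=1$ and exceeds $U$ at large $|y|$. Since $U$ is subharmonic, the maximum principle completes the proof of (13).

We can now collect the results. For real $n>0$ put

$$
U_{N,n}=\frac1{4nN}\ln\big\langle|\det(z-D)|^{2n}\big\rangle .
$$

Up to sign and normalization, this is the free energy per flavor with $n$ conjugate pairs. Its $n\to0$ limit at fixed $N$ is the quenched quantity $U_{N,0}=\langle U_N\rangle$.

**Theorem.** *In the Gaussian model (4), fix $\mu>0$ and $R>0$, and let $N\to\infty$. Let $G$ and $\rho$ be given by (16) on $B$, and by (18) and $\rho=0$ outside. Let $U$ be the potential of $\rho$.*

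*(a) Both in mean and almost surely, $\int_{|z|<R}|G_N-G|\,d^2z=O(\sqrt{\ln N/N})$. Moreover $\rho_N\to\rho$ weakly, almost surely and on average.*

*(b) $\int_{|z|<R}|U_{N,n}-U|\,d^2z\to0$, uniformly for $n$ in bounded subsets of $[0,\infty)$. In this sense the limits $n\to0$ and $N\to\infty$ commute.*

*(c) At each interior point of $B$ with $x\neq0$ there is $\eta>0$ such that, for all integers $n\ge1$,*

$$
\limsup_{N\to\infty}\frac1{2nN}\ln\big|\langle{\det}^n(z-D)\rangle\big|\le U(z)-\eta .
$$

For (a), the bound (7) with $n=m=1$ gives $\langle Z_+\rangle\le CN^4$, and (14) gives $\langle Z_-\rangle\le CN$. By (3) and Jensen's inequality, $\langle\mathcal E\rangle\le C\ln N/N$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $Z_+\le N^6$ and $Z_-\le N^3$ for all large $N$, and then $\mathcal E\le C\ln N/N$. The Cauchy–Schwarz inequality and $\int|\tilde G_N-G_N|\,d^2z\le2\pi/N$ give the claim for $G_N$. By (1), $\rho_N\to\rho$ as distributions. As all these measures have unit mass, they converge weakly.

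For (b), fix an integer $m\ge1$. The function $\langle|\chi|^{2m}\rangle e^{-4mNU}$ is at most $C_mN^{4m^2}$ on $B$, by (7). Outside $B$ it is subharmonic, being locally an average of squared moduli of holomorphic functions, and it tends to $1$ at infinity. The maximum principle and Jensen's inequality give, at every $z$,

$$
U_{N,0}\le U_{N,n}\le U_{N,m}\le U+C_m\frac{\ln N}N,\qquad0\le n\le m. \tag{20}
$$

The function $z'\mapsto\int_{|z|<R}\ln|z-z'|\,d^2z$ is continuous and bounded below. Integrating it against $\langle\rho_N\rangle$ and using (a), we get

$$
\liminf_{N\to\infty}\int_{|z|<R}(U_{N,0}-U)\,d^2z\ge0 .
$$

Together with (20) this proves (b).

Finally, (c) follows from (7) and (9), with $\eta=(1-\gamma)d_0/8$. This completes the proof.

## VI. Conclusions

The boundary (15), the inner resolvent and density (16), and the cubic equation (18) are those of [1]. The limiting resolvent is continuous at $z=0$, so the quenched condensate has no jump there for any $\mu>0$. The quenched free energy is reproduced by any fixed number of conjugate pairs. Ordinary quarks alone miss it at almost every point of $B$, by a margin that does not shrink with their number.

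The proof is short because one function $Q$ controls both estimates. The replica integral keeps the determinant from being much larger than $e^{2NQ}$ on $B$. The eigenvector integral keeps its derivative at the eigenvalues in $B$ from being much smaller. The energy inequality needs a lower bound only at the eigenvalues, which is why the invertibility of $z-D$ at a fixed $z$ never has to be studied.

The argument has limitations. It relies on the Gaussian weight, and it controls the resolvent after integration over $z$ rather than at each point. For the theory without conjugate quarks we have proved only the bound (c). We have not rederived the transition of that unquenched theory at $\mu^2=0.278\ldots$, which is also discussed in [1].
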